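\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\herm}{^{\mathsf{H}}}
\newcommand{\trans}{^{\mathsf{T}}}
\newcommand{\net}{_{\rm net}}
\newcommand{\vs}{v_{{\rm s},k}}
\newcommand{\wg}{\omega_{\rm g}}
\newcommand{\vg}{v_{\rm g}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Passivity Index and Decentralized Global Stability Conditions for Grid-Connected dVOC Converters With Linear Network Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best large-signal passivity index of dispatchable virtual oscillator control (dVOC). We then give decentralized conditions for \textit{global exponential stability} of any number of grid-connected dVOC converters, without current saturation, on an exponentially stable linear network. For static networks, the conditions relax those of He and D\"orfler and double the admissible voltage gain at nominal voltage. For dynamic networks, they add one closed-form margin and a bound on the droop gains. This margin is the smallest one valid for all systems with the same indices. Moreover, within the class of static resistive-inductive networks, an arbitrarily small violation can produce a second stable equilibrium.
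\end{abstract}

\begin{IEEEkeywords}
Complex droop control, dVOC, grid-forming control, network dynamics, passivity index, transient stability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{ind} and solar plants may contain hundreds of grid-forming converters, all of which must resynchronize after a grid disturbance. A useful stability certificate for such a plant has to hold for large deviations, and each unit should be able to check it from its own parameters and a few network quantities. It should also account for electromagnetic transients, which can destabilize a design that is stable in a phasor model \cite{gross}.

Decentralized certificates are reviewed in \cite{survey}. Many of them, including recent ones with line dynamics \cite{haberle,saba}, concern linearized models. For dispatchable virtual oscillator control (dVOC) \cite{colombino}, three kinds of large-signal results are closest to ours. He and D\"orfler \cite[Theorem 1]{he} proved stability of grid-connected multi-converter systems when the passivity index of a \textit{static} network outweighs the passivity shortage of every converter. To our knowledge, this is still the best decentralized global condition for these systems. Line and inner-loop dynamics are included in \cite{quant}, for a \textit{single} converter and within a region of attraction. Almost global stability with such dynamics is established in \cite{gross,subotic} for \textit{islanded} systems with consistent setpoints and a uniform $R/X$ ratio.

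We strengthen the theorem of \cite{he} in three ways. First, the coefficient $1/2$ in its passivity index is raised to the optimal value $3/4$. Second, the static network is replaced by any exponentially stable linear one, and the conclusion is global exponential stability (Theorem~\ref{thm:main}). Third, the resulting condition is shown to be sharp in the worst case over systems with the same indices. In the static case, the coefficient $3/4$ cannot be raised even if only almost global stability is required (Theorem~\ref{thm:sharp}). We assume balanced operation, a constant grid voltage and frequency, and no current saturation.

\section{System Model With Network Dynamics}

We consider $N$ converters in the frame rotating at the grid frequency $\wg>0$. Voltages $v_k$ and output currents $i_k$ are complex numbers, stacked into $v,i\in\mathbb C^N$, and $\vg$ is the grid voltage. An overline denotes conjugation, and $\|\cdot\|$ is the Euclidean or spectral norm.

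\textit{1) Converter Dynamics:} Converter $k$ has droop gain $\eta_k>0$, voltage gain $\alpha_k>0$, and setpoints $p_k^\star$, $q_k^\star$, $v_k^\star>0$. Let $\varphi\in[0,\pi/2]$ be the rotation angle of the controller, and let $\omega_\Delta$ be the nominal frequency minus $\wg$. The dVOC law in \cite{he} is
\begin{equation}\label{eq:dvoc}
\eta_k^{-1}\dot v_k=(\mu_k+j\nu_k)v_k-a_k|v_k|^2v_k-e^{j\varphi}i_k,
\end{equation}
where $a_k\coloneqq\alpha_k/v_k^{\star2}$ and $\mu_k,\nu_k\in\mathbb R$ are defined by
\begin{equation*}
\mu_k+j\nu_k\coloneqq e^{j\varphi}\tfrac{p_k^\star-jq_k^\star}{v_k^{\star2}}+\alpha_k+j\tfrac{\omega_\Delta}{\eta_k}.
\end{equation*}

\textit{2) Network Dynamics:} Everything between the dVOC voltages and the measured currents is described by
\begin{equation}\label{eq:net}
\dot x=Ax+Bv+b_{\rm g}\vg,\qquad i=Cx+Dv+d_{\rm g}\vg,
\end{equation}
with complex matrices and $A$ Hurwitz. The model may contain lines, capacitors, impedance loads, virtual impedances, filters, and linear inner loops, provided that together they are exponentially stable for constant $v$. The static network of \cite{he} is the case without the state $x$.

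Let $Y(s)\coloneqq C(sI-A)^{-1}B+D$, and write $e^{j\varphi}Y(0)=Y_{\rm r}+jY_{\rm i}$ with $Y_{\rm r},Y_{\rm i}$ Hermitian. We use three network indices:
\begin{equation}\label{eq:indices}
\begin{gathered}
\varepsilon\net\coloneqq\lambda_{\min}(Y_{\rm r}),\qquad \beta\net\coloneqq\|Y_{\rm i}\|,\\
\ell\net\coloneqq\sup_{\omega\in\mathbb R\setminus\{0\}}\frac{\|Y(j\omega)-Y(0)\|}{|\omega|}.
\end{gathered}
\end{equation}
The first is the network passivity index of \cite{he}. The second measures the mismatch between $\varphi$ and the impedance angles. The third measures the lag of the network and is zero if the network is static.

\textit{3) Incremental Model:} An equilibrium always exists, as shown for $N=1$ in \cite{quant}. To see this, insert the steady state of \eqref{eq:net} into the right-hand side of \eqref{eq:dvoc} and call the result $f(v)$. The cubic terms make $\Re\{v\herm f(v)\}$ negative on large spheres, so $f$ has a zero by Brouwer's theorem.

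Fix an equilibrium $(v_{\rm s},x_{\rm s})$ with current $i_{\rm s}$. Set $z\coloneqq v-v_{\rm s}$, $\tilde x\coloneqq x-x_{\rm s}$, and $\tilde\imath\coloneqq e^{j\varphi}(i-i_{\rm s})$. Then \eqref{eq:dvoc} becomes
\begin{equation}\label{eq:inc}
\eta_k^{-1}\dot z_k=-(\delta_k-j\nu_k)z_k-\psi_k-\tilde\imath_k,
\end{equation}
where
\begin{align}
\delta_k&\coloneqq-\Re\bigl\{e^{j\varphi}\tfrac{p_k^\star-jq_k^\star}{v_k^{\star2}}\bigr\}-\alpha_k+\tfrac34\,\alpha_k\tfrac{|\vs|^2}{v_k^{\star2}},\label{eq:delta}\\
\psi_k&\coloneqq a_k\bigl(|v_k|^2v_k-|\vs|^2\vs-\tfrac34|\vs|^2z_k\bigr).\notag
\end{align}

\section{Passivity, Stability, and Sharpness Results}

A converter is output-feedback passive with index $\delta$, relative to the chosen equilibrium, if a $C^1$ storage function $V(z_k)\ge0$ satisfies $\dot V\le-\Re\{\bar z_k\tilde\imath_k\}-\delta|z_k|^2$ for all states and inputs \cite[Def.~6.3]{khalil}. We treat the converters and the network separately and then interconnect them.

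\subsection{Best Passivity Index of the Converter Dynamics}

Write $\bar v_{{\rm s},k}z_k=\xi_k+j\chi_k$ with $\xi_k,\chi_k$ real, and define the nonnegative functions
\begin{align*}
\Phi_k&\coloneqq a_k\bigl[(|z_k|^2+\tfrac32\xi_k)^2+\tfrac14\chi_k^2\bigr],\\
\Psi_k&\coloneqq a_k\bigl[\tfrac14(|z_k|^2+2\xi_k)^2+\tfrac18|\vs|^2|z_k|^2\bigr].
\end{align*}

\begin{proposition}\label{prop:node}
Along \eqref{eq:inc},
\begin{gather}
\tfrac{d}{dt}\tfrac{|z_k|^2}{2\eta_k}=-\delta_k|z_k|^2-\Phi_k-\Re\{\bar z_k\tilde\imath_k\},\label{eq:bal1}\\
\tfrac{d}{dt}\bigl(\tfrac{\delta_k}{2}|z_k|^2+\Psi_k\bigr)=-\tfrac{|\dot z_k|^2}{\eta_k}+\Re\{\dot{\bar z}_k(j\nu_kz_k-\tilde\imath_k)\}.\label{eq:bal2}
\end{gather}
In particular, the converter is output-feedback passive with index $\delta_k$. No storage function gives a larger index.
\end{proposition}

\begin{proof}
We drop the subscript $k$. Since $|v|^2-|v_{\rm s}|^2=|z|^2+2\xi$,
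\begin{equation}\label{eq:psi}
\psi/a=(|z|^2+2\xi)(v_{\rm s}+z)+\tfrac14|v_{\rm s}|^2z.
\end{equation}
Using $|v_{\rm s}|^2|z|^2=\xi^2+\chi^2$, we find
\begin{equation*}
\Re\{\bar z\psi\}/a=(|z|^2+2\xi)(|z|^2+\xi)+\tfrac14(\xi^2+\chi^2)=\Phi/a.
\end{equation*}
Equation \eqref{eq:psi} also shows that $\psi$ is the real gradient of $\Psi$, so that $\dot\Psi=\Re\{\dot{\bar z}\psi\}$. Multiplying \eqref{eq:inc} by $\bar z$ or by $\dot{\bar z}$ and taking real parts gives \eqref{eq:bal1} and \eqref{eq:bal2}.

Suppose that $\delta'$ is an index for some storage function $V$. Every $z\ne0$ is stationary under a suitable constant input. There $\dot V=0$, so \eqref{eq:bal1} yields $\delta'\le\delta+\Phi/|z|^2$. If $v_{\rm s}\ne0$, then $\Phi=0$ at $z=-\frac32v_{\rm s}$. If $v_{\rm s}=0$, then $\Phi/|z|^2\to0$ as $z\to0$. Hence $\delta'\le\delta$.
\end{proof}

\begin{remark}
The storage function in \eqref{eq:bal1} is that of \cite[Proposition 1]{he}, where the index \eqref{eq:delta} is obtained with $1/2$ in place of $3/4$. The second balance \eqref{eq:bal2} supplies dissipation in $\dot z_k$, which we use to absorb the lag of the network. Supply rates containing an output derivative appear in \cite{yang}.
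\end{remark}

\subsection{Indices of the Dynamic Network}

\begin{proposition}\label{prop:net}
The index $\ell\net$ is finite. With $\hat x\coloneqq\tilde x+A^{-1}Bz$ and $w\coloneqq e^{j\varphi}C\hat x$, we have
\begin{equation}\label{eq:split}
\tilde\imath=(Y_{\rm r}+jY_{\rm i})z+w.
\end{equation}
For each $\ell>\ell\net$, there are a positive definite quadratic form $W(\hat x)$ and a constant $c_0>0$ such that
\begin{equation}\label{eq:W}
\dot W\le\ell^2\|\dot z\|^2-\|w\|^2-c_0\|\hat x\|^2.
\end{equation}
For a static network, this holds with $\hat x$, $w$, and $W$ set to zero.
\end{proposition}

\begin{proof}
Let $\hat B\coloneqq A^{-1}B$. The identity $Y(0)=D-C\hat B$ gives \eqref{eq:split}. Moreover, $\dot{\hat x}=A\hat x+\hat B\dot z$ and
\begin{equation*}
C(sI-A)^{-1}\hat B=\bigl(Y(s)-Y(0)\bigr)/s.
\end{equation*}
Thus $\ell\net$ is the $H_\infty$ norm of the stable system from $\dot z$ to $w$. Passing to real coordinates does not change this norm. For a Hurwitz $A$ and a norm below $\ell$, the strict bounded real lemma \cite{petersen} provides, in these coordinates, a matrix $Q\succ0$ with
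\begin{equation*}
A\trans Q+QA+C\trans C+\ell^{-2}Q\hat B\hat B\trans Q\prec0.
\end{equation*}
Take $W=\hat x\trans Q\hat x$ and use $2\hat x\trans Q\hat B\dot z\le\ell^{-2}\|\hat B\trans Q\hat x\|^2+\ell^2\|\dot z\|^2$.
\end{proof}

For resistive-inductive networks, $\ell\net$ and $\beta\net$ have bounds that depend neither on the size nor on the topology.

\begin{proposition}\label{prop:rl}
Consider a network of series branches with $R_b,L_b>0$, possibly with interior nodes and branches to ground. Let the angles $\theta_b\coloneqq\arctan(\wg L_b/R_b)$ have extreme values $\theta_{\min}$ and $\theta_{\max}$. If each converter is attached through a single branch of its own, with resistance at least $R_{\rm c}$, then
\begin{equation*}
\ell\net\le\frac{\sin\theta_{\max}}{\wg R_{\rm c}},\qquad
\beta\net\le\frac{\cos\theta_{\min}}{R_{\rm c}}\max_b|\sin(\varphi-\theta_b)|.
\end{equation*}
\end{proposition}

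\begin{proof}
Write the branch currents that obey Kirchhoff's law at the interior nodes as $\mathcal Nx$, where $\mathcal N$ is real with full column rank. By simultaneous diagonalization, we can choose $\mathcal N$ with $\mathcal N\trans\diag(R_b)\mathcal N=I$ and $\mathcal N\trans\diag(L_b)\mathcal N=T=\diag(T_l)$. Each $T_l$ is a weighted mean of the ratios $L_b/R_b$, so $\theta_l'\coloneqq\arctan(\wg T_l)\in[\theta_{\min},\theta_{\max}]$.

Multiplying the branch equations by $\mathcal N\trans$ eliminates the interior voltages and gives
\begin{equation*}
T\dot x=-(I+j\wg T)x+C\trans v+c_{\rm g}\vg,\qquad i=Cx,
\end{equation*}
with $C$ real. This system is exponentially stable. Since $\|x\|^2$ is the total resistive loss, $\|x\|^2\ge R_{\rm c}\|Cx\|^2$, that is, $\|C\|^2\le1/R_{\rm c}$. Both bounds now follow from
\begin{gather*}
\tfrac{Y(j\omega)-Y(0)}{j\omega}=-C\diag\Bigl(\tfrac{T_l}{(1+j(\omega+\wg)T_l)(1+j\wg T_l)}\Bigr)C\trans,\\
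Y_{\rm i}=C\diag\bigl(\cos\theta_l'\sin(\varphi-\theta_l')\bigr)C\trans,
\end{gather*}
and $T_l/|1+j\wg T_l|=\sin\theta_l'/\wg$.
\end{proof}

\subsection{Decentralized Conditions for Global Stability}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:dvoc} and \eqref{eq:net}, with $A$ Hurwitz or with a static network, and evaluate \eqref{eq:delta} at any equilibrium. Let $\kappa\in[0,1)$ and $n\ge0$ satisfy
\begin{equation}\label{eq:limits}
\eta_k\ell\net\le\kappa,\qquad|\nu_k|+\beta\net\le n,\qquad\forall k.
\end{equation}
If
\begin{equation}\label{eq:cond}
\delta_k+\varepsilon\net>\frac{\kappa\,n}{\sqrt{1-\kappa^2}},\qquad\forall k,
\end{equation}
then this equilibrium is unique and globally exponentially stable. For a static network, one may take $\kappa=0$, and the only requirement is $\delta_k+\varepsilon\net>0$ for all $k$.
\end{theorem}

\begin{proof}
Let $m\coloneqq\min_k(\delta_k+\varepsilon\net)>0$, $r\coloneqq\sqrt{m^2+n^2}$, and $\bar\eta\coloneqq\max_k\eta_k$. Condition \eqref{eq:cond} is equivalent to $\kappa<m/r$. We can therefore fix $\ell>\ell\net$ with $\bar\eta\ell<m/r$. Take $W$ from Proposition~\ref{prop:net}, and set
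\begin{gather*}
\tau\coloneqq\ell/r,\qquad\Lambda\coloneqq\diag(\eta_k),\\
P\coloneqq Y_{\rm r}+\diag(\delta_k),\qquad S\coloneqq Y_{\rm i}-\diag(\nu_k).
\end{gather*}
Then $P\succeq mI$ and $\|S\|\le n$. With $\Phi\coloneqq\sum_k\Phi_k$ and $\Psi\coloneqq\sum_k\Psi_k$, our Lyapunov function is
\begin{equation}\label{eq:U}
U\coloneqq\tfrac12z\herm\Lambda^{-1}z+\tfrac\tau2z\herm(P-mI)z+\tau\Psi+\tfrac1{2m}W.
\end{equation}
Add \eqref{eq:bal1} and $\tau$ times \eqref{eq:bal2}, sum over $k$, and insert \eqref{eq:split}. This gives
\begin{align*}
\dot U={}&-z\herm Pz-\tau\dot z\herm\Lambda^{-1}\dot z-\Phi-\tau\Re\{j\dot z\herm Sz\}\\
&-\Re\{(z+\tau\dot z)\herm w\}-\tau m\Re\{z\herm\dot z\}+\tfrac1{2m}\dot W.
\end{align*}
By Young's inequality,
\begin{equation*}
-\Re\{(z+\tau\dot z)\herm w\}\le\tfrac m2\|z+\tau\dot z\|^2+\tfrac1{2m}\|w\|^2.
\end{equation*}
The cross term in the first square cancels $-\tau m\Re\{z\herm\dot z\}$, and \eqref{eq:W} cancels the second square. Hence
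\begin{align*}
\dot U\le{}&-\tfrac m2\|z\|^2+\tau n\|z\|\|\dot z\|-\bigl(\tfrac{\tau}{\bar\eta}-\tfrac{m\tau^2}{2}-\tfrac{\ell^2}{2m}\bigr)\|\dot z\|^2\\
&-\tfrac{c_0}{2m}\|\hat x\|^2-\Phi.
\end{align*}
We complete the square and use $\tau^2(m^2+n^2)=\ell^2$ to obtain
\begin{equation}\label{eq:Udot}
\begin{aligned}
\dot U\le{}&-\tfrac1{2m}\bigl(m\|z\|-\tau n\|\dot z\|\bigr)^2-\gamma\|\dot z\|^2\\
&-\tfrac{c_0}{2m}\|\hat x\|^2-\Phi,
\end{aligned}
\end{equation}
where $\gamma\coloneqq\ell/(r\bar\eta)-\ell^2/m>0$. The first line of \eqref{eq:Udot} is a negative definite quadratic form in $(\|z\|,\|\dot z\|)$.

It remains to derive an exponential estimate from the quartic function $U$. Let $E\coloneqq\frac12z\herm\Lambda^{-1}z+\|\tilde x\|^2$, which is comparable to $\|z\|^2+\|\hat x\|^2$. The inequality $(|z_k|^2+2\xi_k)^2\le2(|z_k|^2+\frac32\xi_k)^2+\frac12\xi_k^2$ gives
\begin{equation*}
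\Psi_k\le\tfrac12\Phi_k+\tfrac14a_k|\vs|^2|z_k|^2.
\end{equation*}
Consequently, there is a constant $\Gamma\ge1$ such that
\begin{gather*}
E/\Gamma\le U\le\Gamma(E+\Phi),\qquad\dot U\le-(E+\Phi)/\Gamma,\\
\dot E\le\Gamma E-\Phi.
\end{gather*}
The last inequality follows from \eqref{eq:bal1} and the linearity of \eqref{eq:net}. It shows that solutions exist for all $t\ge0$, that $E(t)\le e^\Gamma E(0)$ on $[0,1]$, and that $\int_0^1\Phi\,dt\le e^\Gamma E(0)$. Thus $U(t_0)\le2\Gamma e^\Gamma E(0)$ for some $t_0\in[0,1]$. Since $\dot U\le-U/\Gamma^2$,
\begin{equation*}
E(t)\le2\Gamma^2e^{\Gamma}e^{-(t-1)/\Gamma^2}E(0),\qquad t\ge0.
\end{equation*}
This is global exponential stability, which implies uniqueness.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 1]{he}, because the index used there never exceeds \eqref{eq:delta}. At $|\vs|=v_k^\star$, the voltage regulator contributes a shortage of $\alpha_k/4$ instead of $\alpha_k/2$, so the admissible $\alpha_k$ doubles. Existence and uniqueness of the equilibrium need not be assumed. (In the static case, uniqueness can also be read off the proof in \cite{he}.) As in \cite{he}, dropping the last term of \eqref{eq:delta} gives a test that needs no equilibrium data and applies to every constant $\vg$.
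\end{remark}

\begin{remark}
An operator can publish the indices \eqref{eq:indices} and the limits $\kappa,n$. Each unit then checks \eqref{eq:limits} and \eqref{eq:cond} on its own. In the networks of Proposition~\ref{prop:rl}, the gain limit holds whenever $\eta_k/\wg\le\kappa R_{\rm c}$, whatever the $R/X$ ratios.
\end{remark}

\begin{remark}
The function \eqref{eq:U} is of the Lur'e type behind the Popov criterion \cite[Sec.~7.1]{khalil}; see \cite{monshizadeh} for Popov-like conditions in power networks. A quadratic-plus-quartic function and the deviation $\hat x$ from the quasi-steady state were used for islanded dVOC in \cite{gross}, where they lead to a sufficient gain bound. The particular weights in \eqref{eq:U} are what make \eqref{eq:cond} sharp.
\end{remark}

\subsection{Sharpness of the Conditions}

\begin{theorem}\label{thm:sharp}
Let $\varphi=\pi/2$, $\omega_\Delta=0$, and $p_k^\star=0$, so that $\nu_k=0$.

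(a) Let $m,n>0$ and $\kappa>m/\sqrt{m^2+n^2}$. There is a single converter on one dynamic resistive-inductive line, with $\eta_1\ell\net=\kappa$ and $\beta\net=n$, that has an unstable equilibrium at which $\delta_1+\varepsilon\net\ge m$.

(b) Let $\alpha,v^\star,u,\varepsilon>0$ and $q^\star\in\mathbb R$ satisfy $\delta+\varepsilon<0$, where $\delta$ is \eqref{eq:delta} for these data and $|\vs|=u$. There are a static resistive-inductive network with $\varepsilon\net\ge\varepsilon$ and a voltage $\vg>0$ for which converters with these data have the equilibrium $\vs=u$, $\forall k$, and a second equilibrium. This occurs already for $N=1$ and $\beta\net=0$. For a suitable choice of $N$, the network, and the gains $\eta_k$, \textit{both} equilibria are locally exponentially stable.
\end{theorem}

\begin{proof}
(a) Choose $R+j\wg L=(n+jm)/(m^2+n^2)$. Then $jY(0)=m+jn$, so $\varepsilon\net=m$ and $\beta\net=n$. The supremum in \eqref{eq:indices} is attained at $\omega=-\wg$ and equals
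\begin{equation*}
\ell\net=\frac{L}{R\,|R+j\wg L|}=\frac{1}{\wg R}\,\frac{m}{\sqrt{m^2+n^2}}.
\end{equation*}
Hence $\eta\coloneqq\kappa/\ell\net>\wg R$. Take $v^\star=\vg=1$ and $q^\star=-\alpha$. Then $\delta_1\ge0$ at every equilibrium, and
\begin{equation*}
\dot v=-\eta(ji+\alpha|v|^2v),\qquad L\tfrac{di}{dt}=-(R+j\wg L)i+v-1.
\end{equation*}
For $\alpha=0$, the system is affine, with characteristic polynomial $s(Ls+R+j\wg L)+j\eta$. A root $s=j\omega$ requires $\omega(\omega+\wg)=0$ and $\eta=-\omega R$. Thus no root lies on the imaginary axis when $\eta>\wg R$. As $\eta\to\infty$, the roots are asymptotic to $\pm\sqrt{\eta/L}\,e^{-j\pi/4}$. One root therefore has a positive real part for every $\eta>\wg R$. By the implicit function theorem, the equilibrium and its unstable eigenvalue persist for small $\alpha>0$.

(b) \textit{Step 1: Two equilibria.} Define $c$ by $\mu-\varepsilon=c\,au^2$, where $\mu$ and $a$ are the common values of $\mu_k$ and $a_k$. The hypothesis says that $c>3/4$. After increasing $\varepsilon$ if necessary, we have $3/4<c<1$. Set $\vg\coloneqq(1-c)au^3/\varepsilon$, and tie each converter to the grid through the reactance $1/\varepsilon$.

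Between converters, we place lines whose impedances are positive multiples of $j\zeta$, where $\zeta=he^{-j\vartheta}$, $h>0$, and $0<\vartheta<\pi/2$. Such lines are resistive-inductive. We obtain $jY(0)=\varepsilon I+\zeta^{-1}\mathcal L$ for a real graph Laplacian $\mathcal L$, so $\varepsilon\net=\varepsilon$. The dynamics are
\begin{equation*}
\eta_k^{-1}\dot v_k=a(cu^2-|v_k|^2)v_k+(1-c)au^3-\zeta^{-1}(\mathcal Lv)_k.
\end{equation*}
For real $y$, the state $v=uy\mathbf 1$ is an equilibrium if $(1-y)(y^2+y+1-c)=0$. We use the roots
\begin{equation*}
y=1,\qquad y=y_+\coloneqq-\tfrac12+\sqrt{c-\tfrac34}\in(-\tfrac12,0).
\end{equation*}
Taking $N=1$ and $\mathcal L=0$ proves the first claim.

From now on, complex numbers act as real $2\times2$ matrices. The linearization at $uy\mathbf 1$ has the matrix $-(\Lambda\otimes I_2)F$, where $\Lambda=\diag(\eta_k)$ and
\begin{equation*}
F=\mathcal L\otimes\zeta^{-1}-I\otimes J,\qquad J=au^2\diag(c-3y^2,\,c-y^2).
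\end{equation*}
At $y=1$, we have $J\prec0$ and hence $F+F\trans\succ0$. This equilibrium is locally exponentially stable for all gains. At $y=y_+$, we have $J\succ0$. We shall stabilize this equilibrium by the choice of the lines and gains. A matrix is called \textit{positive stable} if all its eigenvalues have positive real parts.

\textit{Step 2: The line impedance.} Let $y=y_+$. The matrix $te^{-j\vartheta}-J^{-1}$ has determinant and trace
\begin{equation*}
t^2-t\cos\vartheta\,\tr J^{-1}+\det J^{-1}\quad\text{and}\quad2t\cos\vartheta-\tr J^{-1}.
\end{equation*}
Fix $\vartheta<\pi/2$ so close to $\pi/2$ that the determinant is positive for all $t\ge0$. Then fix $t_1>0$ at which the trace is positive. The matrix
\begin{equation*}
M(t)\coloneqq(te^{-j\vartheta}-J^{-1})^{-1}
\end{equation*}
is bounded on $[0,t_1]$, equals $-J$ at $t=0$, and is positive stable at $t=t_1$. Set $h\coloneqq t_1/K$ for an integer $K\ge2$. Since $h(\zeta^{-1}+M(t))=e^{j\vartheta}+hM(t)$, we can fix $K$ so large that $\zeta^{-1}+M(t)$ is positive stable for all $t\in[0,t_1]$.

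\textit{Step 3: The graph.} Take a path of $K$ converters with edge weights $d\in\mathbb N$. Attach $d$ further converters as leaves to its first vertex, with edge weights $1$. Apply Gaussian elimination with $2\times2$ blocks to $F$, first to the leaves and then along the path. The pivots are $\zeta^{-1}+M_0$ at each leaf, $d(\zeta^{-1}+M_l)$ at path vertex $l<K$, and $dM_K$ at the last vertex, where $M_0=-J$ and
\begin{equation*}
M_l=\zeta^{-1}-\zeta^{-1}(\zeta^{-1}+M_{l-1})^{-1}\zeta^{-1}-J/d.
\end{equation*}
For $t\in[0,t_1]$, the matrix inversion lemma gives
\begin{align*}
\zeta^{-1}-\zeta^{-1}(\zeta^{-1}+M(t))^{-1}\zeta^{-1}&=(\zeta+M(t)^{-1})^{-1}\\
&=M(t+h).
\end{align*}
By induction on $l\le K$, the matrix $M_l$ is well defined for large $d$ and tends to $M(lh)$ as $d\to\infty$. By Step 2, we can fix $d$ so large that every pivot is positive stable.

\textit{Step 4: The gains.} We use a block form of the Fisher--Fuller argument \cite{fisher}. Number the converters in the order of elimination. Let $F_k$ be the leading $2k\times2k$ submatrix of $F$, let $\Pi_k$ be the $k$th pivot, and let $\Lambda_k\coloneqq\diag(\eta_1,\dots,\eta_k)\otimes I_2$. The matrix $\Lambda_1F_1=\eta_1\Pi_1$ is positive stable.

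Suppose that $\Lambda_kF_k$ is positive stable, and let $\eta_{k+1}=\epsilon\to0^+$. Then $2k$ eigenvalues of $\Lambda_{k+1}F_{k+1}$ tend to those of $\Lambda_kF_k$. By Schur's formula,
\begin{equation*}
\epsilon^{-2}\det(\Lambda_{k+1}F_{k+1}-\epsilon\lambda I)\to\det(\Lambda_kF_k)\det(\Pi_{k+1}-\lambda I_2)
\end{equation*}
locally uniformly in $\lambda\in\mathbb C$. The other two eigenvalues, divided by $\epsilon$, therefore tend to those of $\Pi_{k+1}$. Hence $\Lambda_{k+1}F_{k+1}$ is positive stable for small $\epsilon$. By induction, there are gains for which $(\Lambda\otimes I_2)F$ is positive stable, so that $uy_+\mathbf 1$ is locally exponentially stable.
\end{proof}

\begin{remark}
Let $n>0$. By (a), the right-hand side of \eqref{eq:cond} cannot be lowered for any $\kappa\in(0,1)$, and no finite margin suffices for $\kappa\ge1$. By (b) with $N=1$, it cannot be lowered for $\kappa=0$ either. The second stable equilibrium in (b) attracts an open set. Thus no coefficient above $3/4$ guarantees even almost global stability on all static resistive-inductive networks. For example, at zero power setpoints and nominal voltages, the threshold is $\alpha_k<4\varepsilon\net$, where \cite{he} requires $\alpha_k<2\varepsilon\net$.
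\end{remark}

\begin{remark}
Theorem~\ref{thm:sharp} is a worst-case statement, and a particular plant may be stable although it violates \eqref{eq:cond}. The bistable example uses strongly resistive lines and widely spread droop gains. We do not determine the threshold for almost global stability when the gains are equal or all impedance angles match $\varphi$.
\end{remark}

\section{Analytical Case Study}

We compare the certificates on a plant for which they can be evaluated by hand; no simulation is involved. Each of $N$ converters reaches a common bus through the impedance $Z_0=0.05+j0.15$ pu. This bus is tied to the grid through $Z_0/N$. We take $\varphi=\arctan3$, $\omega_\Delta=0$, $v_k^\star=1$, $p_k^\star=0.88$, $q_k^\star=-0.16$, and the droop gain $\eta_k=0.04\,\wg$ used in \cite{he}.

Here $e^{j\varphi}Y(0)=|Z_0|^{-1}(I+\mathbf 1\mathbf 1\trans/N)^{-1}$, so $\varepsilon\net=\sqrt{10}$ and $\beta\net=0$ for every $N$. The rotated power setpoint is $\sqrt{10}\,(0.04+j0.28)$. For $\vg=1$, the voltages $\vs=0.96+j0.28$ form an equilibrium for all $\alpha_k$, at which
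\begin{equation*}
\delta_k+\varepsilon\net=0.96\sqrt{10}-\alpha_k/4.
\end{equation*}
With line dynamics, Proposition~\ref{prop:rl} allows $\kappa=2.4/\sqrt{10}$. Since $n=0.28\sqrt{10}$, the margin required in \eqref{eq:cond} is about $1.032$.

Table~\ref{tab:gains} lists the certified voltage gains. Its last column omits the last term of \eqref{eq:delta} and so covers voltage dips of any depth. At nominal grid voltage, our bound with line dynamics exceeds the earlier bound without them.

\begin{table}[t]
\centering
\caption{Largest Certified $\alpha_k$ (Rounded Down), for Every $N$}
\label{tab:gains}
\begin{tabular}{llcc}
\hline
Certificate & Network & $\vg=1$ & Any constant $\vg$\\
\hline
\cite[Theorem 1]{he} & static & $6.07$ & $3.03$\\
Theorem~\ref{thm:main} & static & $12.14$ & $3.03$\\
Theorem~\ref{thm:main} & dynamic & $8.01$ & $2.00$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

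We have found the best output-feedback passivity index of dVOC and used it to certify global exponential stability of grid-connected converters on stable linear networks. The certificate needs local data, three network indices, and two common limits. Its margin cannot be reduced without further information about the system. Current saturation and nonlinear loads lie outside the model and remain to be treated.

\end{document}
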